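\documentclass[11pt]{article}

\usepackage[a4paper,margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}
\usepackage{cleveref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\D}{\mathbb{D}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Rec}{\mathcal{R}}
\newcommand{\Haus}{\mathcal{H}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\graph}{\operatorname{graph}}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\dist}{dist}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{Sharp limits on the recovery of Clarke subgradients by mollifiers}
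\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Every limit of mollified gradients of a Lipschitz function is a Clarke subgradient. We determine how much of the converse holds when the kernels are arbitrary probability densities concentrating at the origin, chosen with full knowledge of the function. For $1$-Lipschitz functions of $p\geq2$ variables and the best choice of kernels, the worst-case asymptotic excess of the Clarke graph, restricted to a compact set, over the mollified graph is exactly $4/(3\sqrt3)$. The upper bound comes from a mixture of two scales with weights $1/3$ and $2/3$. For $p\geq3$, the lower bound already holds for piecewise affine functions. We also show that every polytope is the Clarke subdifferential at the origin of a Lipschitz function, smooth elsewhere, for which each sequence of kernels recovers a subset of dimension at most two. Among Lipschitz functions that are $C^1$ outside the origin, this dimension cannot be lowered unless the polytope lies in a line. As an application, we construct functions with arbitrarily many Clarke critical points, of which a sufficiently concentrated kernel approximates at most one.
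\end{abstract}

\section{Introduction}

Convolution with a probability density is a basic way of turning a nonsmooth optimization problem into a smooth one \cite{ENW,Chen,NS}. Its usual justification is gradient consistency: as the density concentrates at the origin, limits of smoothed gradients are Clarke subgradients of the original function \cite{ENW,Chen,BHK}.

Le \cite{Le} recently derived this fact from a stability theorem for set-valued integrals under weak convergence of measures. Let $F:\R^p\to\R$ be Lipschitz, let $\rho_k$ be probability densities converging weakly to the Dirac mass $\delta_0$, and set
\begin{equation}\label{eq:Hk}
H_k(\theta):=\int_{\R^p}\partial^cF(\theta-s)\rho_k(s)\dd s .
\end{equation}
Over any compact set, the excess of the graph of $H_k$ over the graph of $\partial^cF$ tends to zero \cite[Theorem 1 and Section 4.2]{Le}. This conclusion is one-sided. A pointwise two-sided version is given in \cite[Proposition 1]{Le} for semialgebraic integrands and absolutely continuous limit measures, a case that excludes $\delta_0$.

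There are good reasons to hope for a converse. It holds for convex functions by Attouch's theorem \cite[Theorem 12.35]{RW}, and smoothing recovers all subgradients of subdifferentially regular functions \cite{BH}. In general, the convex hull of the limits of mollified gradients is the whole Clarke subdifferential \cite{ENW}; see also \cite{Schechtman} for the structure of gradient limits of definable families. The closest earlier work is that of Czarnecki and Rifford \cite{CR}. Building on an example of Warga \cite{Warga}, they showed that the classical convolution and the Lasry--Lions regularization can miss Clarke subgradients. They also proved that every locally Lipschitz function has \emph{some} smooth approximation whose gradient graphs converge to the Clarke graph in the Hausdorff sense.

\bigskip

The framework of \cite{Le} allows much more than dilations of a fixed kernel. The densities may be asymmetric, live on many scales, and be tailored to $F$. With this freedom, any single Clarke subgradient can be recovered (\Cref{lem:cone}), including any one that is missed in Warga's example. We therefore ask whether the stability theorem becomes two-sided for a good choice of kernels and, if not, how close to two-sided it can be made. We obtain three sharp answers.

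\begin{enumerate}
\item \emph{Distance between the graphs.} For $1$-Lipschitz functions and $p\geq2$, the reverse excess over compact sets achieved by the best kernels has worst-case value
\[
\kappa:=\frac{4}{3\sqrt3}=0.7698\ldots
\]
For $p\geq3$ the value is the same for piecewise affine functions. One explicit sequence of kernels achieves the bound $\kappa$ for all $1$-Lipschitz semialgebraic functions.
\item \emph{Dimension at one point.} There are Lipschitz functions, smooth outside the origin, for which $\partial^cF(0)$ is any prescribed polytope and no sequence of kernels recovers more than a two-dimensional part of it. Conversely, two dimensions can be recovered whenever $F$ is Lipschitz, is $C^1$ outside the origin, and $\partial^cF(0)$ is not contained in a line.
\item \emph{Distance at one point.} For a $1$-Lipschitz function, suitable kernels recover $\partial^cF(0)$ up to distance $1/2$. This is the best constant independent of $p$, even for piecewise affine functions.
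\end{enumerate}

In particular, the approximations of Czarnecki and Rifford cannot in general be convolutions with probability densities concentrating at the origin. To our knowledge, no obstruction valid for all such kernels was previously known.

\paragraph{Organization of the paper} \Cref{sec:prelims} collects tools on mollified gradients and on the mass distribution of a kernel. \Cref{sec:main} states and proves the three results above, which are \Cref{th:gap}, \Cref{th:dim} and \Cref{prop:half}. \Cref{sec:applications} draws consequences for critical points and compares the optimal kernels with the usual ones.

\paragraph{Notation} Norms are Euclidean, also on $\R^p\times\R^p$, and $e_1,\dots,e_p$ is the canonical basis. We write $B(x,r)$ for an open ball, $\B$ for the closed unit ball, $[x,y]$ for a segment, $(r)_+:=\max\{r,0\}$, and $\Haus^2$ for the two-dimensional Hausdorff measure. The excess of $A$ over $A'$ is $\D(A,A'):=\sup_{x\in A}\dist(x,A')$. The part of the graph of $H$ that lies above $\Theta$ is $\graph_\Theta H$, and we drop the index when $\Theta=\R^p$. Lipschitz means globally Lipschitz. A piecewise affine function is continuous and has finitely many polyhedral pieces.

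\section{Preliminaries}\label{sec:prelims}

\subsection{On mollified gradients}

\begin{definition}
A \emph{kernel} is a probability density $\rho$ on $\R^p$, and we write $\rho(A):=\int_A\rho$. A sequence of kernels $(\rho_k)_{k\geq1}$ is \emph{mollifying} if $\rho_k(B(0,r))\to1$ for every $r>0$. It is \emph{regular} if, in addition, the kernels are $C^\infty$ and their supports are compact and shrink to $\{0\}$.
\end{definition}

We fix a $C^\infty$ kernel $\eta$ supported in $B(0,1)$ and set $\eta_\alpha:=\alpha^{-p}\eta(\cdot/\alpha)$. For an $L$-Lipschitz function $F$ and a kernel $\rho$, let
\[
F_\rho(\theta):=\int\big(F(\theta-s)-F(-s)\big)\rho(s)\dd s,
\qquad\text{so that}\qquad
\nabla F_\rho(\theta)=\int\nabla F(\theta-s)\rho(s)\dd s .
\]
This is the convolution $F*\rho$ up to an additive constant, written so that no moment of $\rho$ is needed. The gradient $\nabla F_\rho$ is continuous and bounded by $L$.

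The Clarke subdifferential $\partial^cF(\theta)$ is the convex hull of the limits of $\nabla F(y_n)$ along points of differentiability $y_n\to\theta$. It is unchanged if the points $y_n$ are required to avoid a given null set \cite[Theorem 2.5.1]{Clarke}. Let $E_F(\theta)$ be the compact set of vectors $w$ such that
\[
\{y\in B(\theta,r):\|\nabla F(y)-w\|<\eps\}
\]
has positive measure for all $r,\eps>0$. Every element of $E_F(\theta)$ is a limit of gradients, and every limit along Lebesgue points of $\nabla F$ belongs to $E_F(\theta)$. Hence
\begin{equation}\label{eq:hull}
\partial^cF(\theta)=\conv E_F(\theta).
\end{equation}

\begin{lemma}[Fine kernels]\label{lem:fine}
Let $F$ be Lipschitz, $\theta\in\R^p$ and $r,\eps>0$. There is $\delta>0$ such that, for every kernel $\nu$ supported in $B(0,\delta)$ and every $w\in E_F(\theta)$, some $y\in B(\theta,r)$ satisfies $\|\nabla F_\nu(y)-w\|<\eps$.
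\end{lemma}

\begin{proof}
Take a finite $\eps/3$-net $w_1,\dots,w_n$ in $E_F(\theta)$. The sets $A_i:=\{y\in B(\theta,r):\|\nabla F(y)-w_i\|<\eps/3\}$ have positive measure $|A_i|$. By continuity of translations in $L^1$, there is $\delta>0$ such that
\[
\int_{B(\theta,r)}\|\nabla F(y-s)-\nabla F(y)\|\dd y<\frac\eps3\min_i|A_i|
\qquad\text{whenever }\|s\|<\delta .
\]
Integrating against $\nu$ shows that each $A_i$ contains a point $y$ with $\|\nabla F_\nu(y)-\nabla F(y)\|<\eps/3$.
\end{proof}

Our two constants come from a variance computation of the kind used in Maurey's empirical method \cite{Pisier}.

\begin{lemma}\label{lem:variance}
Let $v=\sum_i\lambda_iw_i$ be a finite convex combination in $\R^p$, and let $a\in\R^p$ and $L>0$.
\begin{enumerate}
\item If $\|a\|\leq L$ and $\|w_i\|\leq L$ for all $i$, then $\|v-\frac13a-\frac23w_i\|\leq\kappa L$ for some $i$.
\item If $\|w_i-a\|\leq L$ for all $i$, then $\|v-\frac12a-\frac12w_i\|\leq L/2$ for some $i$.
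\end{enumerate}
\end{lemma}

\begin{proof}
Assume $L=1$. For every $t$,
\[
\sum_i\lambda_i\|v-ta-(1-t)w_i\|^2=t^2\|v-a\|^2+(1-t)^2\sum_i\lambda_i\|v-w_i\|^2 .
\]
In the first case, take $t=1/3$ and $r:=\|v\|$. The right-hand side is at most
\[
\tfrac19(1+r)^2+\tfrac49(1-r^2)=\tfrac{16}{27}-\tfrac13\big(r-\tfrac13\big)^2\leq\kappa^2 .
\]
In the second case, take $t=1/2$. The right-hand side equals $\frac14\sum_i\lambda_i\|w_i-a\|^2\leq\frac14$.
\end{proof}

\subsection{Mass distribution of a kernel}

The lower bounds rest on two constraints that every kernel obeys. The first limits the number of configurations across which a kernel can split its mass.

\begin{definition}
Pairs $(C_j^+,C_j^-)_{1\leq j\leq N}$ of $\sigma$-compact subsets of $\R^p$ are \emph{separated} if $C_j^+\cap C_j^-=\emptyset$ for every $j$ and the difference sets
\[
D_j:=(C_j^+-C_j^-)\cup(C_j^--C_j^+)
\]
are pairwise disjoint. For such pairs and a kernel $\rho$, we set
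\[
M_j(\rho):=\sup_{\theta\in\R^p}\min\big\{\rho(\theta-C_j^+),\,\rho(\theta-C_j^-)\big\}.
\]
\end{definition}

\begin{lemma}[Splitting of mass]\label{lem:split}
For separated pairs and any kernel $\rho$, we have $\sum_jM_j(\rho)^2\leq1/2$. Moreover, $M_j(\rho)>1/3$ holds for at most one index $j$.
\end{lemma}

\begin{proof}
Let $X,Y$ be independent with density $\rho$. If one of them lies in $\theta-C_j^+$ and the other in $\theta-C_j^-$, then $X-Y\in D_j$. Hence $2M_j(\rho)^2\leq\PP(X-Y\in D_j)$, and summing over $j$ gives the first claim.

Suppose that $j\neq l$ and that the four sets $U^\pm:=\theta-C_j^\pm$ and $V^\pm:=\theta'-C_l^\pm$ have mass greater than $1/3$. No three of them are pairwise disjoint. Thus each of $U^+,U^-$ meets one of $V^+,V^-$, and conversely. After exchanging $V^+$ and $V^-$ if necessary, we find $s^+\in U^+\cap V^+$ and $s^-\in U^-\cap V^-$. Then $s^+-s^-\in D_j\cap D_l$, a contradiction.
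\end{proof}

The second constraint says that, up to bounded factors, the distances from an arbitrary point to most of the mass can be read from one of a few centers. The centers form density nets in the sense of Chan, Dinitz and Gupta \cite{CDG}, which we use at all dyadic levels of mass at once.

\begin{lemma}[Multilevel nets]\label{lem:nets}
Let $\rho$ be a kernel and $J\geq1$ an integer. There are sets $Z_1,\dots,Z_J\subset\R^p$, where $Z_j$ has at most $2^j$ points, with the following property. For every $\theta\in\R^p$, there are $j\leq J$, $z\in Z_j$ and $\delta>0$ such that $\rho(B(z,\delta))\leq2^{1-j}$ and
\begin{equation}\label{eq:compare}
\tfrac12\|\theta-s\|\leq\max\{\delta,\|z-s\|\}\leq6^J\|\theta-s\|
\end{equation}
for all $s$ outside a set of $\rho$-mass $2^{-J}$.
\end{lemma}

\begin{proof}
The map $r\mapsto\rho(B(\theta,r))$ is continuous, so there is a smallest $r_j(\theta)>0$ at which it equals $2^{-j}$. The function $r_j$ is $1$-Lipschitz and tends to infinity with $\|\theta\|$.

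We build $Z_j$ greedily. Given $z_1,\dots,z_n$ with $n\geq0$, let $z_{n+1}$ minimize $r_j$ over the closed set
\[
\{\theta:\|\theta-z_i\|\geq3r_j(\theta)\text{ for all }i\leq n\},
\]
and stop when this set is empty. The radii $r_j(z_i)$ are nondecreasing in $i$, so the balls $B(z_i,r_j(z_i))$ are disjoint. Each has mass $2^{-j}$, so the construction stops with at most $2^j$ points. Every $\theta$ then satisfies $\dist(\theta,Z_j)<3r_j(\theta)$.

Given $\theta$, let $j\in\{1,\dots,J\}$ be the smallest index with $r_j(\theta)\leq6^{J-j}r_J(\theta)$. Set $\delta:=3r_j(\theta)$ and choose $z\in Z_j$ with $\|\theta-z\|<\delta$. If $j>1$, minimality gives $2\delta<r_{j-1}(\theta)$, and hence $\rho(B(z,\delta))\leq\rho(B(\theta,2\delta))\leq2^{1-j}$. For $j=1$ this bound is trivial.

The first inequality in \eqref{eq:compare} follows from $\|\theta-s\|\leq\delta+\|z-s\|$. If $s\notin B(\theta,r_J(\theta))$, then $\delta\leq3\cdot6^{J-1}\|\theta-s\|$. The second inequality follows, because $\max\{\delta,\|z-s\|\}\leq\delta+\|\theta-s\|$.
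\end{proof}

\section{Main results}\label{sec:main}

For a Lipschitz function $F$, a nonempty compact set $\Theta\subset\R^p$ and a kernel $\rho$, define the reverse excess
\[
\Delta_\Theta(F,\rho):=\D\big(\graph_\Theta\partial^cF,\ \graph\nabla F_\rho\big).
\]
The second graph is taken over all of $\R^p$, so that no subgradient is lost merely because of the boundary of $\Theta$. Recall that $\kappa=4/(3\sqrt3)$.

\begin{theorem}[The optimal reverse excess]\label{th:gap}
\leavevmode
\begin{enumerate}
\item Let $F:\R^p\to\R$ be $L$-Lipschitz. There are $\beta_k\in(0,1/k]$ such that the kernels
\[
\rho_k:=\tfrac13\,\eta_{1/k}+\tfrac23\,\eta_{\beta_k}
\]
satisfy $\limsup_k\Delta_\Theta(F,\rho_k)\leq\kappa L$ for every nonempty compact $\Theta$. If $F$ is semialgebraic, one can take $\beta_k=e^{-k}$.
\item Let $p\geq2$ and $\eps>0$. There are a $1$-Lipschitz function $F:\R^p\to\R$ and a finite set $\Theta$ such that every mollifying sequence satisfies
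\[
\liminf_{k\to\infty}\Delta_\Theta(F,\rho_k)\geq\kappa-\eps .
\]
The function $F$ can be taken $C^\infty$ outside $\Theta$. If $p\geq3$, it can instead be taken piecewise affine.
\end{enumerate}
\end{theorem}

The next theorem concerns a single point, which we place at the origin. The set \emph{recovered} by a mollifying sequence is
\[
\Rec(F,(\rho_k)):=\big\{v\in\R^p:\ \nabla F_{\rho_k}(\theta_k)\to v\text{ for some sequence }\theta_k\to0\big\}.
\]
It is the fiber at $0$ of the inner limit of the graphs. By gradient consistency, it is a compact subset of $\partial^cF(0)$, and two-sided graphical convergence would force it to be all of $\partial^cF(0)$.

\begin{theorem}[The dimension of the recovered set]\label{th:dim}
Let $p\geq2$.
\begin{enumerate}
\item For every nonempty convex polytope $P\subset\R^p$, there are a Lipschitz function $F:\R^p\to\R$, of class $C^\infty$ outside the origin and with $\partial^cF(0)=P$, and a constant $C$ with the following property. For every mollifying sequence and every $\eps\in(0,1]$, the set $\Rec(F,(\rho_k))$ is covered by at most $C\eps^{-2}$ closed balls of radius $\eps$. In particular, $\Haus^2(\Rec(F,(\rho_k)))<\infty$.
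\item Let $F:\R^p\to\R$ be Lipschitz and $C^1$ outside the origin, and suppose that $\partial^cF(0)$ is not contained in a line. Then $\Haus^2(\Rec(F,(\rho_k)))>0$ for some regular mollifying sequence.
\end{enumerate}
\end{theorem}

\begin{remark}[On the scope of the statements]\label{rem:scope}
\leavevmode
\begin{enumerate}
\item \emph{Set-valued integrals.} The integral \eqref{eq:Hk} always contains $\nabla F_{\rho_k}(\theta)$. It reduces to this vector when $F$ is $C^1$ outside a closed null set, as in all our examples. The upper and lower bounds therefore hold for $H_k$ as well. The integrand $\partial^cF(\theta-s)$ is bounded and jointly outer semicontinuous, so the examples satisfy the hypotheses of \cite[Theorem 1]{Le}.
\item \emph{Densities and dimension.} Some restriction on the measures is needed, since integrating against $\delta_0$ returns $\partial^cF$ itself. The condition $p\geq2$ is needed too. For $p=1$, \Cref{lem:fine} and the intermediate value theorem show that $(\eta_{1/k})$ recovers every subgradient.
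\item \emph{Subsequences.} A subsequence of a mollifying sequence is mollifying, so the first part of \Cref{th:dim} applies to every graphical limit along a subsequence. It does not apply to the union of these limits. That union can be made equal to $\partial^cF(0)$ at the origin by interleaving sequences from \Cref{lem:cone}.
\item \emph{Cases left open.} We do not determine the optimal constant for piecewise affine functions of two variables. Nor do we know whether the $C^1$ assumption can be removed from the second part of \Cref{th:dim}.
\end{enumerate}
\end{remark}

For semialgebraic functions of at least three variables, knowing the function in advance brings no advantage in the worst case.

\begin{corollary}[Minimax identity]\label{cor:minimax}
Let $F$ range over the $1$-Lipschitz functions on $\R^p$, $\Theta$ over the nonempty compact sets, and $(\rho_k)$ over the mollifying sequences. If $p\geq2$, then
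\[
\sup_{F,\Theta}\ \inf_{(\rho_k)}\ \limsup_{k\to\infty}\Delta_\Theta(F,\rho_k)=\frac4{3\sqrt3}.
\]
If $p\geq3$ and $F$ is restricted to be semialgebraic, the identity still holds, and the supremum and infimum can be exchanged.
\end{corollary}

\begin{proof}
The two parts of \Cref{th:gap} give the two inequalities. In the semialgebraic case, the kernels in the first part do not depend on $F$ or $\Theta$, so $\kappa\leq\sup\inf\leq\inf\sup\leq\kappa$.
\end{proof}

\paragraph{Proof of the first main result} The upper bound uses the two scales for different purposes. On a very small ball, the gradient given by the coarse kernel is almost constant, while the gradient given by the fine kernel comes close to every element of $E_F(\theta)$.

\begin{proof}[Proof of \Cref{th:gap}, part 1]
Let $\{(\theta_n,v_n)\}_{n\geq1}$ be a dense subset of $\graph\partial^cF$. We first choose $\beta_k$ so that
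\begin{equation}\label{eq:fine}
\inf_{y\in B(\theta_n,k^{-2})}\|\nabla F_{\eta_{\beta_k}}(y)-w\|\xrightarrow[k\to\infty]{}0
\qquad\text{for all }n\text{ and all }w\in E_F(\theta_n).
\end{equation}
In general, it suffices to take $\beta_k\leq1/k$ smaller than the numbers $\delta$ given by \Cref{lem:fine} at $\theta_1,\dots,\theta_k$, with $r=k^{-2}$ and $\eps=1/k$.

Suppose that $F$ is semialgebraic, and fix $n$, $w\in E_F(\theta_n)$ and $\eps>0$. The set $U_r$ of points $y\in B(\theta_n,r)$ at which $\nabla F(y)$ exists and $\|\nabla F(y)-w\|<\eps$ is semialgebraic and has positive measure. It therefore has nonempty interior. The supremum $R(r)$ of the radii of the balls contained in $U_r$ is a positive semialgebraic function of $r$. Semialgebraic functions of one variable grow at most polynomially \cite[Proposition 2.6.1]{BCR}, so $R(r)\geq r^q$ for some $q$ and all small $r$. For large $k$, the set $U_{k^{-2}}$ thus contains a ball of radius $e^{-k}$. At its center, $\nabla F_{\eta_{e^{-k}}}$ is within $\eps$ of $w$. This proves \eqref{eq:fine} with $\beta_k=e^{-k}$.

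Now fix $n$ and use \eqref{eq:hull} to write $v_n$ as a finite convex combination of vectors $w_i\in E_F(\theta_n)$. Set $a_k:=\nabla F_{\eta_{1/k}}(\theta_n)$, so that $\|a_k\|\leq L$. The map $\nabla F_{\eta_{1/k}}$ has Lipschitz constant $O(k)$, so it equals $a_k+O(1/k)$ on $B(\theta_n,k^{-2})$. By \eqref{eq:fine}, for each $i$,
\[
\dist\Big(\big(\theta_n,\tfrac13a_k+\tfrac23w_i\big),\graph\nabla F_{\rho_k}\Big)\xrightarrow[k\to\infty]{}0 .
\]
\Cref{lem:variance} then gives $\limsup_k\dist((\theta_n,v_n),\graph\nabla F_{\rho_k})\leq\kappa L$. The compact set $\graph_\Theta\partial^cF$ is covered by finitely many balls of arbitrarily small radius centered at points $(\theta_n,v_n)$, and the result follows.
\end{proof}

The lower bound is built on the equality case of \Cref{lem:variance}. Given unit vectors $n_j\perp e_1$, set
\[
a:=-e_1,\qquad v:=\tfrac13e_1,\qquad b_j^\pm:=v\pm\tfrac{\sqrt8}3n_j,\qquad d_j^\pm:=b_j^\pm-a .
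\]
The vectors $a$ and $b_j^\pm$ have norm one, so $\|d_j^\pm\|\leq2$. The triangle with vertices $a,v,b_j^\pm$ has a right angle at $v$ and legs of lengths $4/3$ and $\sqrt8/3$. Hence
\begin{equation}\label{eq:triangle}
v=\tfrac12(b_j^++b_j^-),\qquad\dist\big(v,[a,b_j^\pm]\big)=\kappa .
\end{equation}
We shall construct a function whose gradient leaves $a$ in the directions of $b_j^+$ and $b_j^-$ only on the two sets of the $j$th separated pair. To bring the smoothed gradient closer to $v$, a kernel must split its mass between these sets. \Cref{lem:split} prevents it from doing so for every $j$.

\begin{lemma}[Building blocks]\label{lem:blocks}
Let $p\geq2$, $N\geq1$ and $\eps\in(0,1)$. There are unit vectors $n_j\perp e_1$, separated pairs $(C_j^+,C_j^-)$ in $\R^p\setminus\{0\}$, and Lipschitz functions $f_j^\pm:\R^p\to\R$, for $1\leq j\leq N$, such that:
\begin{enumerate}
\item[(a)] $C_j^\pm\cup\{0\}$ is a compact subset of $\B$, and $f_j^\pm$ vanishes outside $C_j^\pm$;
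\item[(b)] $\partial^cf_j^\pm(\theta)\subset[0,d_j^\pm]+\eps\B$ for every $\theta$;
\item[(c)] $\nabla f_j^\pm=d_j^\pm$ on an open subset of $C_j^\pm$ whose closure contains $0$.
\end{enumerate}
The functions can be taken $C^\infty$ outside the origin. If $p\geq3$, they can instead be taken piecewise affine.
\end{lemma}

\begin{proof}
\emph{Smooth construction.} Here the pairs are separated by scale. Take $n_j:=e_2$ and $I:=[\frac14,\frac34]+2N\Z$. Let $\chi:\R\to[0,1]$ be smooth, $2N$-periodic, supported in $I$, and equal to $1$ near $1/2$. Choose $\sigma\in(0,\frac14]$ with $2\sigma\|\chi'\|_\infty\leq\eps$. Set $t(\theta):=\sigma\log(1/\|\theta\|)$, $i_j^+:=2j-2$ and $i_j^-:=2j-1$. Define
\[
C_j^\pm:=\{\theta:0<\|\theta\|\leq1,\ t(\theta)-i_j^\pm\in I\},
\qquad
f_j^\pm(\theta):=\chi\big(t(\theta)-i_j^\pm\big)\langle d_j^\pm,\theta\rangle\quad\text{on }C_j^\pm,
\]
and $f_j^\pm:=0$ elsewhere. This function is continuous, vanishes near the unit sphere, and is smooth outside the origin. On $C_j^\pm$, its gradient differs from $\chi(t(\theta)-i_j^\pm)d_j^\pm$ by at most $2\sigma\|\chi'\|_\infty$. Thus it is Lipschitz and satisfies (a)--(c).

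If $y\in C_j^+$ and $y'\in C_j^-$, then $|t(y)-t(y')|\geq1/2$, so their norms differ by a factor of at least $e^2$. Therefore $\|y-y'\|$ is within a factor $2$ of the larger norm, and $t(y-y')$ is within $\sigma\log2<1/4$ of $t(y)$ or of $t(y')$. This gives $t(D_j)\subset(2j-2,2j)+2N\Z$, so the pairs are separated.

\emph{Piecewise affine construction.} Here the pairs are separated by direction. In the plane spanned by $e_2$ and $e_3$, choose pairwise nonparallel unit vectors $u_1,\dots,u_N$ and unit vectors $n_j\perp u_j$. Then $\langle d_j^\pm,u_j\rangle=0$. Choose closed convex polyhedral cones $K_j$, with $u_j$ in the interior of $K_j$, so narrow that any two of the $2N$ cones $\pm K_j$ meet only at $0$. With $Q_j:=K_j\cap[-1/p,1/p]^p$, define
\[
C_j^\pm:=(\pm Q_j)\setminus\{0\},
\qquad
f_j^\pm(\theta):=\min\Big\{\big(\langle d_j^\pm,\theta\rangle\big)_+,\ \eps\dist\big(\pm\theta,\R^p\setminus Q_j\big)\Big\}.
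\]
The distance to the complement of a convex polytope is piecewise affine, and hence so is $f_j^\pm$. Property (a) is clear. The gradient of each piece is either $d_j^\pm$ or of norm at most $\eps$, which gives (b). At $\pm ru_j$, for $0<r<1/p$, the first term of the minimum vanishes and the second is positive. Thus $f_j^\pm=\langle d_j^\pm,\cdot\rangle$ on an open half-ball centered at this point, which gives (c). Finally, $C_j^+-C_j^-\subset K_j\setminus\{0\}$, so the pairs are separated.
\end{proof}

\begin{proof}[Proof of \Cref{th:gap}, part 2]
Apply \Cref{lem:blocks} with parameters $N$ and $\eps_0\in(0,1)$. Set $c_j:=5je_1$, $\Theta:=\{c_1,\dots,c_N\}$, and
\begin{equation}\label{eq:F}
F(\theta):=\langle a,\theta\rangle+\sum_{j=1}^N\big(f_j^+(\theta-c_j)+f_j^-(\theta-c_j)\big).
\end{equation}
The $2N$ sets $c_j+C_j^\pm$ are disjoint and relatively closed in $\R^p\setminus\Theta$. Hence, for each $\theta\notin\Theta$,
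\begin{equation}\label{eq:offTheta}
\partial^cF(\theta)\subset[a,b_j^\pm]+\eps_0\B\qquad\text{for some index }j\text{ and some sign}.
\end{equation}
In particular, $F$ is $(1+\eps_0)$-Lipschitz. By (c), both $b_j^+$ and $b_j^-$ belong to $\partial^cF(c_j)$. Therefore $v\in\partial^cF(c_j)$ for every $j$.

Let $\rho$ be a kernel, let $\tau:=1-\rho(B(0,1))$, and suppose that $\|\theta-c_j\|\leq2$. The terms of \eqref{eq:F} with index other than $j$ vanish near $\theta-s$ when $\|s\|<1$, and the gradient of their sum has norm at most $3$. Integrating (b) against $\rho$ therefore gives
\[
\nabla F_\rho(\theta)=a+t^+d_j^++t^-d_j^-+\xi,
\qquad
0\leq t^\pm\leq\rho(\theta-c_j-C_j^\pm),
\qquad
\|\xi\|\leq\eps_0+3\tau .
\]
The smaller of $t^+$ and $t^-$ is at most $M_j(\rho)$. Removing the corresponding term and $\xi$ leaves a point of $[a,b_j^+]\cup[a,b_j^-]$. By \eqref{eq:triangle},
\begin{equation}\label{eq:key}
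\|\nabla F_\rho(\theta)-v\|\geq\kappa-2M_j(\rho)-\eps_0-3\tau
\qquad\text{whenever }\|\theta-c_j\|\leq2 .
\end{equation}
By \Cref{lem:split}, some $j$ satisfies $M_j(\rho)\leq(2N)^{-1/2}$. The point $(c_j,v/(1+\eps_0))$ lies on the Clarke graph of the $1$-Lipschitz function $F/(1+\eps_0)$. Points with $\|\theta-c_j\|>2$ are at distance more than $2$ from it, so \eqref{eq:key} yields
\[
\Delta_\Theta\Big(\frac F{1+\eps_0},\rho\Big)\geq\frac{\kappa-\sqrt{2/N}-\eps_0-3\tau}{1+\eps_0}.
\]
Along a mollifying sequence, $\tau\to0$. Taking $N$ large and $\eps_0$ small completes the proof.
\end{proof}

\paragraph{Proof of the second main result} The example is a variant of the classical slow oscillation in $\log\log(1/\|\theta\|)$. Near the origin, its gradient depends essentially only on $\|\theta\|$, and it barely changes when $\|\theta\|$ is multiplied by a bounded factor. By \Cref{lem:nets}, a smoothed gradient is then almost determined by a center and two real numbers: a mass and a position along a curve.

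\begin{proof}[Proof of \Cref{th:dim}, part 1]
\emph{The function.} Let $\gamma:\R\to P$ be a smooth $1$-periodic curve that visits every vertex of $P$. Let $\Lambda\geq1$ be a Lipschitz constant of $\gamma$. By periodicity, $\Lambda$ also bounds the diameter of $\gamma(\R)$. For $r>0$, set
\[
\varphi(r):=\log\log(e+1/r),\qquad\psi(r):=\gamma(\varphi(r)),\qquad h(r):=\frac1{\log(e+1/r)} .
\]
The function $h$ is increasing, is bounded by $1$, and tends to $0$ at $0$. Moreover, $r|\varphi'(r)|\leq h(r)$. Define $F(0):=0$ and
\[
F(\theta):=\big\langle\psi(\|\theta\|),\theta\big\rangle\qquad\text{for }\theta\neq0 .
\]
For $\theta\neq0$, $A\geq1$ and $r'\in[r/A,Ar]$, the bound on $\varphi'$ gives
\begin{equation}\label{eq:slow}
\|\nabla F(\theta)-\psi(\|\theta\|)\|\leq\Lambda h(\|\theta\|),
\qquad
\|\psi(r')-\psi(r)\|\leq\Lambda h(Ar)\log A .
\end{equation}
Thus $F$ is Lipschitz. Since $\varphi(r)\to\infty$ as $r\to0$, the limits of its gradients at the origin form the set $\gamma(\R)$. Hence $\partial^cF(0)=P$.

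\emph{Reduction to two parameters.} Fix an integer $J\geq1$ and set $A:=6^J$. Let $\rho$ be a kernel, with sets $Z_1,\dots,Z_J$ given by \Cref{lem:nets}. For $z\in\R^p$, let $q_z:(0,1)\to(0,\infty)$ be the quantile function of $\|z-s\|$ under $\rho$, and define
\[
\Psi_z(m,u):=m\gamma(u)+\int_m^1\psi(q_z(t))\dd t\ \in P,
\qquad m\in[0,1],\ u\in\R .
\]
Given $\theta$, take $j,z,\delta$ from \Cref{lem:nets} and let $m:=\rho(B(z,\delta))\leq2^{1-j}$. Since $q_z(t)\leq\delta$ exactly when $t\leq m$,
\[
\int\psi\big(\max\{\delta,\|z-s\|\}\big)\rho(s)\dd s=\Psi_z(m,\varphi(\delta)).
\]
Compare this integrand with $\nabla F(\theta-s)$ by means of \eqref{eq:compare} and \eqref{eq:slow}. On the exceptional set of mass $2^{-J}$, use instead that two values of $\psi$ differ by at most $\Lambda$. We obtain
\begin{equation}\label{eq:reduce}
\|\nabla F_\rho(\theta)-\Psi_z(m,\varphi(\delta))\|\leq\Lambda2^{-J}+\omega_\rho(\theta),
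\end{equation}
where
\[
\omega_\rho(\theta):=\Lambda(1+\log A)\int h(A\|\theta-s\|)\rho(s)\dd s .
\]

\emph{Counting.} Let $z\in Z_j$. On the rectangle $[0,2^{1-j}]\times[0,1]$, the map $\Psi_z$ is $\Lambda$-Lipschitz in $m$ and $2^{1-j}\Lambda$-Lipschitz in $u$. Divide each side into $2^{J+1-j}$ equal parts. On each resulting cell, $\Psi_z$ stays within $\Lambda2^{-J}$ of its value at the center. Let $Y_\rho\subset P$ be the set of these central values, over all $j\leq J$ and $z\in Z_j$. It has at most
\[
\sum_{j=1}^J2^j\,4^{J+1-j}\leq4^{J+1}
\]
points. By \eqref{eq:reduce} and periodicity in $u$,
\begin{equation}\label{eq:cover}
\dist(\nabla F_\rho(\theta),Y_\rho)\leq2\Lambda2^{-J}+\omega_\rho(\theta)\qquad\text{for every }\theta\in\R^p .
\end{equation}

\emph{Passing to the limit.} Let $(\rho_k)$ be mollifying, with $J$ still fixed. Since $P$ is compact, the sets $Y_{\rho_k}$ converge along a subsequence, in the Hausdorff distance, to a set $Y$ of at most $4^{J+1}$ points. If $\theta_k\to0$, then $\omega_{\rho_k}(\theta_k)\to0$, because $h$ is bounded and tends to $0$ at $0$. It follows from \eqref{eq:cover} that
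\[
\Rec(F,(\rho_k))\subset Y+2\Lambda2^{-J}\B .
\]
Given $\eps\in(0,1]$, take the least $J$ with $2\Lambda2^{-J}\leq\eps$. Then $J\geq1$ and $4^{J+1}\leq64\Lambda^2\eps^{-2}$, which proves the claim with $C=64\Lambda^2$.
\end{proof}

For the converse, we make the mass a free parameter by spreading the kernel over many scales.

\begin{lemma}[Recovery of a cone]\label{lem:cone}
Let $F:\R^p\to\R$ be Lipschitz and let $c\in\partial^cF(0)$. There is a regular mollifying sequence such that $[c,w]\subset\Rec(F,(\rho_k))$ for every $w\in E_F(0)$.
\end{lemma}

\begin{proof}
First, for any $\delta,\eps>0$, there is a smooth kernel $\nu$ supported in $B(0,\delta)$ with $\|\nabla F_\nu(0)-c\|<\eps$. Indeed, write $c=\sum_l\lambda_lw_l$ as a convex combination of elements of $E_F(0)$. By \Cref{lem:fine}, there are $\beta<\delta/2$ and $y_l\in B(0,\delta/2)$ with $\|\nabla F_{\eta_\beta}(y_l)-w_l\|<\eps$. The kernel $\nu:=\sum_l\lambda_l\eta_\beta(\cdot+y_l)$ has the required property.

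Fix $k$ and set $r_0:=1/k$. For $i=1,\dots,k$, choose successively:
\begin{itemize}
\item a number $\delta_i\leq r_{i-1}$ given by \Cref{lem:fine} at the origin, with $r=r_{i-1}$ and $\eps=1/k$;
\item a smooth kernel $\nu_i$ supported in $B(0,\delta_i)$ with $\|\nabla F_{\nu_i}(0)-c\|<1/k$;
\item a radius $r_i\in(0,\delta_i]$ such that $\|\nabla F_{\nu_i}-c\|<1/k$ on $B(0,r_i)$.
\end{itemize}
Set $\rho_k:=\frac1k\sum_{i=1}^k\nu_i$. Let $w\in E_F(0)$ and $0\leq j<k$. The kernel $\nu:=\frac1{k-j}\sum_{i>j}\nu_i$ is supported in $B(0,\delta_{j+1})$, so $\|\nabla F_\nu(y)-w\|<1/k$ for some $y\in B(0,r_j)$. At this point, $\|\nabla F_{\nu_i}(y)-c\|<1/k$ for all $i\leq j$. Hence
\[
\|y\|<\frac1k,\qquad\Big\|\nabla F_{\rho_k}(y)-\frac jk\,c-\Big(1-\frac jk\Big)w\Big\|<\frac1k .
\]
Letting $j/k$ tend to any prescribed number in $[0,1]$ gives the result.
\end{proof}

\begin{proof}[Proof of \Cref{th:dim}, part 2]
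Since $\nabla F$ is continuous outside the origin,
\[
E_F(0)=\bigcap_{r>0}\overline{\nabla F\big(B(0,r)\setminus\{0\}\big)} .
\]
As $p\geq2$, this is a decreasing intersection of compact connected sets, so it is connected. By \eqref{eq:hull}, it contains three affinely independent points. Let $\pi$ be the orthogonal projection onto the affine plane through them, and let $\Gamma:=\pi(E_F(0))$. By \Cref{lem:cone}, and because $\pi$ is $1$-Lipschitz, it suffices to find $c\in\partial^cF(0)$ such that $\bigcup_{x\in\Gamma}[\pi(c),x]$ has positive area.

If $\Gamma$ is convex, it contains a triangle, and any $c$ will do. Otherwise, choose $c$ with $\pi(c)\in(\conv\Gamma)\setminus\Gamma$. The directions from $\pi(c)$ to the points of $\Gamma$ form a connected subset of the circle. This subset is not a single point, since $\Gamma$ is not contained in a line, so it contains an arc. As $\dist(\pi(c),\Gamma)>0$, the union of the segments contains a circular sector.
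\end{proof}

\paragraph{On the distance at a single point} The lower bound in \Cref{th:gap} uses many singular points that compete for the same kernel. When only one point matters, the constant improves.

\begin{proposition}[The optimal constant at one point]\label{prop:half}
\leavevmode
\begin{enumerate}
\item If $F:\R^p\to\R$ is $L$-Lipschitz, then $\D(\partial^cF(0),\Rec(F,(\rho_k)))\leq L/2$ for some regular mollifying sequence.
\item For every $N\geq1$, there is a $1$-Lipschitz piecewise affine function $F$ on $\R^{2N+2}$ such that every mollifying sequence satisfies
\[
\D\big(\partial^cF(0),\Rec(F,(\rho_k))\big)\geq\frac12-\frac1{\sqrt{2N}} .
\]
\end{enumerate}
\end{proposition}

\begin{proof}
For the first claim, let $c$ be the element of least norm in $\partial^cF(0)$. Every $w\in E_F(0)$ satisfies $\langle w-c,c\rangle\geq0$, and hence $\|w-c\|\leq\|w\|\leq L$. Apply \Cref{lem:cone}, \eqref{eq:hull}, and the second part of \Cref{lem:variance} with $a=c$.

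For the second claim, write $\theta=(x,z)$ with $x=(x_j^\pm)_{j\leq N}\in\R^{2N}$ and $z\in\R^2$. Let $e_j^\pm$ be the basis vector of the coordinate $x_j^\pm$. Choose closed convex cones $K_1,\dots,K_N\subset\R^2$ with nonempty interior such that any two of the $2N$ cones $\pm K_j$ meet only at $0$. The sets $C_j^\pm:=\R^{2N}\times((\pm K_j)\setminus\{0\})$ form separated pairs. Define
\[
F(x,z):=\sum_{j=1}^N\sum_\pm\min\big\{(x_j^\pm)_+,\ \dist(\pm z,\R^2\setminus K_j)\big\}.
\]
Near a point with $z\neq0$, at most one term is nonzero, so $F$ is $1$-Lipschitz. Its gradient equals $e_j^\pm$ on a nonempty open cone, so $v_j:=\frac12(e_j^++e_j^-)\in\partial^cF(0)$.

Almost everywhere, $0\leq\partial F/\partial x_j^\pm\leq\mathbf 1_{C_j^\pm}$. For any $\rho$ and $\theta$, one of the two corresponding coordinates of $\nabla F_\rho(\theta)$ is thus at most $M_j(\rho)$, and so $\|\nabla F_\rho(\theta)-v_j\|\geq\frac12-M_j(\rho)$. By \Cref{lem:split}, some $j$ satisfies $M_j(\rho_k)\leq(2N)^{-1/2}$ for infinitely many $k$. Every recovered vector is then at distance at least $\frac12-(2N)^{-1/2}$ from $v_j$.
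\end{proof}

\section{Applications to smoothing methods}\label{sec:applications}

\subsection{Loss of critical points}

A point $\theta$ is Clarke critical for $F$ if $0\in\partial^cF(\theta)$. By \cite[Corollary 2]{Le}, critical points of the mollified functions can accumulate only at such points. Conversely, \Cref{lem:cone} with $c=0$ shows that any one Clarke critical point is the limit of points $\theta_k$ with $\nabla F_{\rho_k}(\theta_k)\to0$, for suitable kernels. It may be impossible to approximate two of them at once.

\begin{proposition}[At most one critical point survives]\label{prop:critical}
Let $p\geq2$ and $N\geq1$. There is a $2$-Lipschitz function $\widehat F:\R^p\to\R$ whose Clarke critical points are exactly $c_j=5je_1$, $1\leq j\leq N$, with the following property. For every kernel with $\rho(B(0,1))\geq0.99$, there is an index $j$ such that
\[
\big\{\theta\in\R^p:\|\nabla\widehat F_\rho(\theta)\|\leq\tfrac1{20}\big\}\subset c_j+2\B .
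\]
If $p\geq3$, the function can be taken piecewise affine.
\end{proposition}

\begin{proof}
Let $F$ be given by \eqref{eq:F} with $\eps_0=1/50$, and set $\widehat F:=F-\langle v,\cdot\rangle$, where $v=e_1/3$. This function is $2$-Lipschitz. Each $c_j$ is critical because $v\in\partial^cF(c_j)$, and no other point is critical by \eqref{eq:triangle} and \eqref{eq:offTheta}.

We have $\nabla\widehat F_\rho=\nabla F_\rho-v$ and $\tau=1-\rho(B(0,1))\leq1/100$. If $\theta$ is at distance more than $2$ from every $c_j$, then $\|\nabla F_\rho(\theta)-a\|\leq3\tau$, so $\|\nabla\widehat F_\rho(\theta)\|\geq\frac43-3\tau>1$. If $\|\theta-c_j\|\leq2$ and $M_j(\rho)\leq1/3$, then \eqref{eq:key} gives
\[
\|\nabla\widehat F_\rho(\theta)\|\geq\kappa-\frac23-\frac1{50}-\frac3{100}>\frac1{20}.
\]
By \Cref{lem:split}, this covers all indices $j$ except at most one.
\end{proof}

Critical points can also be lost after a generic linear perturbation. Let $p\geq3$, and take $F$ from the first part of \Cref{th:dim} with $P=[-1,1]^p$. The origin is Clarke critical for $F-\langle u,\cdot\rangle$ whenever $u\in P$. For any mollifying sequence, however, $\Rec(F,(\rho_k))$ has Lebesgue measure zero. Thus, for almost every $u\in P$, there is no sequence $\theta_k\to0$ along which the gradients of the mollified perturbed function tend to zero.

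\subsection{Kernels of fixed shape}

Gaussian smoothing and averaging over balls both use the dilations $\nu_\alpha:=\alpha^{-p}\nu(\cdot/\alpha)$ of a single kernel $\nu$. Whatever $\nu$ is, such a family fails to attain the value $\kappa$ of \Cref{cor:minimax} on semialgebraic functions of $p\geq3$ variables.

\begin{proposition}[Dilations are not optimal]\label{prop:dilation}
Let $p\geq3$, let $\nu$ be a kernel and let $\eps>0$. There is a $1$-Lipschitz piecewise affine function $F:\R^p\to\R$ such that $\Delta_{\{0\}}(F,\nu_\alpha)\geq1-\eps$ for every $\alpha>0$.
\end{proposition}

\begin{proof}
Let $\pi$ be the orthogonal projection onto the plane spanned by $e_1$ and $e_2$. Let $\gamma$ be a smooth curve in the unit circle of this plane, equal to $e_1$ outside $[1,2]$ and to $-e_1$ near $3/2$, and set $\gamma(\infty):=e_1$. For $\sigma>0$ and $\theta\neq0$, define
\[
\ell(\theta):=\log\frac{\|\theta\|}{\|\pi\theta\|}\in[0,\infty],
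\qquad
G(\theta):=\big\langle\gamma(\sigma\ell(\theta)),\pi\theta\big\rangle .
\]
The function $G$ is positively homogeneous and smooth outside the origin. Since $\|\nabla\ell(\theta)\|\leq2/\|\pi\theta\|$, we have $\|\nabla G-\gamma(\sigma\ell)\|\leq2\sigma\|\gamma'\|_\infty$.

Interpolate $G$ linearly on a fine shape-regular triangulation of the boundary of $[-1,1]^p$, and extend the interpolant homogeneously. On each facet, the values and tangential gradients converge uniformly as the mesh is refined, and they determine the full gradient by Euler's identity. We thus obtain a positively homogeneous piecewise affine function $F$ with
\[
\|\nabla F-\gamma(\sigma\ell)\|\leq C\sigma\quad\text{almost everywhere},\qquad C:=2\|\gamma'\|_\infty+1 .
\]
It is $(1+C\sigma)$-Lipschitz. Since $p\geq3$, the map $\gamma(\sigma\ell)$ takes each of the values $\pm e_1$ on a nonempty open cone. Hence $\dist(0,\partial^cF(0))\leq C\sigma$.

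Let $X$ have density $\nu$. The vector $\pi X$ has a density in the plane. There are therefore $\delta,R>0$ such that, for every $\theta$, the event $\{\|X\|\leq R,\ \|\pi(\theta-X)\|\geq\delta\}$ has probability at least $1-\eps/4$. On this event, the ratios
\[
\frac{\|\theta-X\|}{1+\|\theta\|}\qquad\text{and}\qquad\frac{\|\pi(\theta-X)\|}{1+\|\pi\theta\|}
\]
lie between positive constants that depend only on $\delta$ and $R$. Thus $\ell(\theta-X)$ is within a constant $M=M(\delta,R)$ of the number $\ell_\theta:=\log\frac{1+\|\theta\|}{1+\|\pi\theta\|}$. It follows that
\[
\|\nabla F_\nu(\theta)-\gamma(\sigma\ell_\theta)\|\leq\frac\eps2+C\sigma(1+M)\qquad\text{for every }\theta .
\]
By homogeneity, $\nabla F_{\nu_\alpha}(\theta)=\nabla F_\nu(\theta/\alpha)$. All these gradients therefore have norm at least $1-\eps/2-C\sigma(1+M)$. The function $F/(1+C\sigma)$ has the required property when $\sigma$ is small enough.
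\end{proof}

\end{document}
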